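# Repeated Prophet Inequality with a Bounded Price of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Repeated Prophet Inequality, an adversary chooses $Tn$ nonnegative values, which are randomly ordered and divided into $T$ phases of $n$ items. In each phase a decision maker (DM) accepts at most one item and never sees the rest of that phase. Chatterjee, Mohammadi and Saona studied two phases and asked about more. We study large $T$ under their performance criterion, in which $n$ tends to infinity first. The benchmark is the ratio $\beta\approx0.745$ that is optimal for a known i.i.d. distribution.

If the DM sees only relative ranks, we show that the optimal ratio is $\beta-(\gamma+o(1))\ln T/T$, for an explicit $\gamma\approx0.083$. Our main result is that the logarithm disappears if she sees the values and knows $T$: the optimal ratio is then $\beta-\Theta(1/T)$. In total, she falls short of the benchmark by only a bounded number of phases. Finally, we show that an algorithm that is not told $T$ loses $\Omega(\ln T)$ phases for some horizon up to $T$, even if it sees the values.

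*Keywords:* Online algorithms; Prophet Inequality; Learning; Censored observations.

## 1 Introduction

*Prophet Inequality.* A DM observes $n$ independent draws from a known distribution and must accept one of them on arrival. She can secure a fraction $\beta\approx0.745$ of the expected maximum, and no larger constant works for all $n$ [HK82, Ker86, CFH+17]. If the distribution is unknown, the optimal ratio drops to $1/e$ [CDFS19].

*Models with samples.* Historical data lets the DM move between these two ratios. A number of samples linear in $n$ brings her arbitrarily close to $\beta$ [RWW20]. Correa, Cristi, Epstein and Soto [CCES24] found the optimal rank-based algorithm for every sampling rate, and their results give ratio $\beta-O(1/s)$ from $sn$ samples.

*Motivation.* Chatterjee, Mohammadi and Saona [CMS22] pointed out that data usually comes from earlier decisions. In their model the samples are the items seen in an earlier phase, and accepting an item ends the observation. For two phases they placed the optimal ratio between $0.495$ and $0.502$, and they proposed the multi-phase problem as future work. With many phases the ratio approaches $\beta$. The question is then how much is lost in total because the DM has to learn while she acts.

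*Our model.* We take the model of [CMS22] with $T$ phases. The *loss* of an algorithm is $L$ if, in the worst case and as $n\to\infty$, it earns $\beta T-L$ times the expected maximum of one phase. In phase $j$ the DM has seen fewer than $jn$ items, which suggests a loss of order $\sum_{j\le T}1/j$. This is also the guarantee that earlier work gives when every item of every past phase is revealed [CCES24, HKS25].

*Our contribution.* We determine when this logarithm is necessary.

- If the DM sees values and knows $T$, the optimal loss is $\Theta(1)$.
- If she sees only ranks, as in [CMS22], the optimal loss is $(\gamma+o(1))\ln T$.
- If she does not know $T$, her largest loss over horizons up to $T$ is $\Omega(\ln T)$, even if she sees values.

The first result is the main one. It needs no assumption on the values, which may be on any scale and arbitrarily heavy-tailed. The algorithm begins by acting as if the values came from the worst-case distribution of Hill and Kertz, and learns only its scale. When this guess is wrong, the resulting shortfall is linear in the deviation of the stopping times from their intended law. The DM observes those times, so she can cancel the shortfall in later phases.

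### 1.1 Further related works

Repeated Prophet Inequalities have also been studied for values in $[0,1]$, with additive regret against the best online policy. That regret is $\Omega(\sqrt T)$ [GKSW24], and Wang [Wan26] attains $\widetilde O(\sqrt T)$ when only the items up to the stopping time are seen. Harada, Kawase and Sumita [HKS25] combine sublinear regret with per-round competitive guarantees under full feedback. These regret bounds use a different benchmark and are incomparable with ours. Kim, Grebennikova and Perchet [KGP26] learn a parameter online, assuming that the distribution belongs to a parametric family. We use a parametric family only as a guess.

Correcting observed deviations in later periods is familiar from re-solving methods in revenue management [JK12]. Our use of the independence of relative ranks follows [GS76, CCES24]. The rare-giant-value argument in Section 5 is a version of the one in [CDFS19, CMS22].

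## 2 Preliminaries

### 2.1 Model

**Repeated Prophet Inequality.** An adversary chooses $v_1\ge\dots\ge v_{Tn}\ge0$ with $v_1>0$. The items are put in uniformly random order and cut into $T$ phases of $n$ items. Within a phase they are shown one at a time, and each is irrevocably accepted or rejected. An acceptance ends the phase, and its remaining items are never shown. The DM earns the sum of the accepted values. Ties in rank are broken by a fixed order.

**Algorithms.** Algorithms know $n$, do not know the list $v$, and may randomize. An *ordinal* algorithm sees the rank of each shown item among those shown so far. A *cardinal* algorithm also sees its value. An *anytime* algorithm is not told $T$.

**Limit performance.** Let $M_n(v)$ be the expected maximum of one phase. The limit performance and the loss of an algorithm are
$$\mathrm{perf}_T=\liminf_{n\to\infty}\inf_v\frac{\mathbb E(\mathrm{ALG}_n(v))}{T\,M_n(v)},\qquad L_T=T(\beta-\mathrm{perf}_T).$$

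**Constants.** Let $h(y)=1/\beta-1+y-y\ln y$. The constant $\beta$ is defined by $\int_0^1dy/h(y)=1$. Put
$$I_0=\int_0^1\frac{dy}{h(y)^2},\qquad I_1=\int_0^1\frac{-y\ln y}{h(y)^2}\,dy,\qquad \gamma=\frac{\beta I_1}{2I_0}.$$
Numerically, $\gamma\approx0.083$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

### 2.2 Our Contributions

**Theorem 2.1.** *For every $T$, there is a cardinal algorithm that knows $T$ and has $L_T\le C$. For all large $T$, every algorithm has $L_T\ge\kappa$.*

**Theorem 2.2.** *The optimal loss of ordinal algorithms is $(\gamma+o(1))\ln T$ as $T\to\infty$. An anytime ordinal algorithm attains it.*

**Theorem 2.3.** *For all large $T$, every anytime algorithm, ordinal or cardinal, has $\max_{T'\le T}L_{T'}\ge\kappa\ln T$.*

**Remark 2.4.** Independent draws from one distribution form a mixture of randomly ordered lists, and our hard instances are i.i.d. Hence all three theorems also hold for i.i.d. values from an unknown distribution with finite mean.

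### 2.3 Selected previous results

We recall the curve of [HK82, Ker86, CFH+17]. Let $y'=-h(y)$ and $y(0)=1$, so that $y(1)=0$. For $t\in[0,1]$ define
$$q_*(t)=-\ln y(t),\qquad S_*(t)=\beta h(y(t)),\qquad R(t)=\int_t^1\frac{dt'}{S_*(t')},\qquad p=q_*R-R'.$$
Define also $r_*(u)=\beta^{-1}\int_0^{e^{-u}}dy/h(y)^2$ for $u\ge0$.

In the worst-case instance, $r_*(u)$ is the value exceeded by $u$ items per phase on average, and there is in addition a rare giant value. The optimal rule has value threshold $R(t)$, accepts at rate $q_*(t)$, and reaches time $t$ with probability $S_*(t)$.

We use only the following identities, which follow by differentiation:
$$S_*(t)=e^{-\int_0^tq_*}\ge1-\beta,\qquad S_*\,dt=\beta e^{-q_*}dq_*,\qquad q_*'=h(y)e^{q_*},$$
$$r_*(q_*(t))=R(t),\qquad p(t)=1+\int_0^{q_*(t)}r_*,\qquad \int_0^1S_*p=R(0)=I_0/\beta.$$
In particular, $p$ is bounded, $q_*\in L^2$, $\int S_*=\beta$ and $\int q_*<3/2$.

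**Overview of the paper.** Section 3 develops rank-based rules and the algorithm of Theorem 2.2. Section 4 presents the algorithm of Theorem 2.1. Section 5 proves the upper bounds on performance.

## 3 Performance of Basic Algorithms

### 3.1 Continuous time

We design the algorithms in the following model. There are countably many items $v_1\ge v_2\ge\cdots$, finitely many of them positive. They arrive at independent uniform times in $[0,H]$, where $H\in[T,2T]$ is unknown to the DM. Each phase starts when the previous one ends. It ends upon an acceptance or when the DM chooses, and lasts at most one unit of time.

The *tail* of the instance is $\lambda(x)=\#\{i:v_i>x\}/H$. We write
$$M=M(\lambda)=\int_0^\infty(1-e^{-\lambda(x)})\,dx.$$

**Lemma 3.1 (Reduction).** *Let $T\ge2$ and $L\ge0$. An algorithm that earns at least $(\beta T-L)M$ on every continuous instance yields a discrete algorithm with $L_T\le L+1$. The reduction preserves being ordinal and being anytime.*

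*Proof.* Unseen items are exchangeable, so the items shown form a prefix of a uniformly random permutation. Assign to them the successive points of a Poisson process of rate $n-n^{2/3}$, and let $H$ be its $(Tn+1)$-st point. Given $H$, the items have independent uniform times in $[0,H]$. Simulate infinitely many further items of value zero by a unit-rate Poisson process on $[0,\infty)^2$, whose coordinates give time and order. Then run the continuous algorithm.

With probability $1-o(1)$, we have $H\in[T,T+o(1)]$ and no unit interval in $[0,T]$ holds more than $n$ real items. On this event the simulation is valid. Its complement costs $o(M_n(v))$, because $v_1\le TM_n(v)$.

A phase contains one of the $k$ best items with probability tending to $1-(1-1/T)^k$. By monotonicity in $k$, the convergence is uniform over $k\ge1$. The limit is at least $1/T$ and at most $\frac T{T-1}(1-e^{-k/T})$. Integrating over $x$ gives $M_n(v)\le(\frac T{T-1}+o(1))M$, and the claim follows. ∎

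Let $\mathcal F_s$ record the items that arrived by time $s$, their times, and the coins used so far. After a stopping time $\sigma$, the remaining items have independent uniform times in $(\sigma,H]$. They form an instance with tail
$$\lambda_\sigma(x)=\#\{\text{remaining }i:v_i>x\}/(H-\sigma).$$
The process $s\mapsto\lambda_s(x)$ is a martingale, and $\lambda_s\le2\lambda$ for $s\le H/2$.

For a tail $\lambda$, put
$$r(u)=|\{x>0:\lambda(x)>u\}|,\qquad \Phi(q)=\int_0^qr=\int_0^\infty\min\{q,\lambda(x)\}\,dx.$$
For a bounded function $f$ on $[0,1]$, put
$$A_f(u)=\int_0^1f(t)\min\{q_*(t),u\}\,dt,\qquad \langle f,\lambda\rangle=\int_0^\infty A_f(\lambda(x))\,dx=\int_0^1f\,\Phi(q_*).$$
The pairing is linear in $f$. Since $A_{S_*}(u)=\beta(1-e^{-u})$, we have $\langle S_*,\lambda\rangle=\beta M(\lambda)$.

**Lemma 3.2 (Smoothing).** *Almost everywhere, $|A_f'(u)|,|A_f''(u)|\le C\|f\|_\infty e^{-u}$. In particular, $|\langle f,\lambda\rangle|\le C\|f\|_\infty M(\lambda)$. If $Y\ge0$ has mean $u$ and variance at most $u/b$, then*
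$$|\mathbb EA_f(Y)-A_f(u)|\le C\|f\|_\infty(1-e^{-u})/b.$$

*Proof.* The derivative bounds follow from $A_f'(u)=\int f\,\mathbf 1[q_*>u]$ and $q_*'\ge\kappa e^{q_*}$. They bound the first-order Taylor remainder at $u$ by $C\|f\|_\infty(Y-u)^2/(1+u)$, as one sees by treating $Y\ge u/2$ and $Y<u/2$ separately. Take expectations and use $u/(1+u)\le1-e^{-u}$. ∎

### 3.2 Rank-based rules

An item that arrives at time $s$ with relative rank $k$ receives the *mark* $(k-V)/s$, where $V$ is a fresh uniform variable on $(0,1)$.

A *schedule* is a pair $(q,f)$ of nonnegative functions on $[0,1]$ such that
$$S_f(t):=1-\int_0^tfq>0\ \text{ on }[0,1],\qquad \int_0^1 f/S_f\le1.$$
To run it in a phase, use the threshold $q(t)$ when the elapsed time is $\int_0^tf/S_f$. Accept the first item whose mark is below the current threshold.

**Lemma 3.3 (Performance of a schedule).** *Suppose that the starting time $s\ge1$ of a phase and its schedule are determined by the earlier times, ranks and coins. Given this history, the law of the duration depends only on the schedule and has mean $\int f$. The expected reward is at least*
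$$\int_0^\infty\!\!\int_0^1f(t)\,\mathbb E\min\{Y_s(x)/s,\ q(t)\}\,dt\,dx,\qquad Y_s(x)\sim\mathrm{Bin}(H\lambda(x),s/H).$$

*Proof.* The arrival times before any time $s'$, listed from the best item to the worst, are i.i.d. uniform and independent of which items have arrived. So, given the history of times and ranks, one of the $N$ best items arrives at time $s'$ with relative rank $k$ at rate
$$\sum_{i\le N}\frac1H\,\mathbb P(\mathrm{Bin}(i-1,s'/H)=k-1)=\frac1{s'}\,\mathbb P(\mathrm{Bin}(N,s'/H)\ge k).$$
For $N=\infty$ this rate is $1/s'$, so times and marks form a unit-rate Poisson process. The schedule therefore reaches parameter $t$ with probability $\exp(-\int_0^tqf/S_f)=S_f(t)$, and spends expected time $f(t)\,dt$ there.

By the same formula, threshold $q$ accepts a value above $x$ at rate $\mathbb E\min\{Y_{s'}(x)/s',q\}$. For $s'\ge s$ this is at least $\mathbb E\min\{Y_s(x)/s,q\}$, by Jensen's inequality and $\mathbb E(Y_s/s\mid Y_{s'})=Y_{s'}/s'$. Integrate over $t$ and $x$. ∎

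**Lemma 3.4 (Reusing observations).** *Let $b\ge1$, and let $\sigma_0,\sigma_1$ be stopping times with $\sigma_0+b\le\sigma_1\le H-d$. Let $(q_*,f)$ be a schedule determined at time $\sigma_0$. Run it for $d$ phases from time $\sigma_1$, computing marks as if the past consisted only of the window $(\sigma_0,\sigma_0+b]$. Given $\mathcal F_{\sigma_0}$, the durations are i.i.d. with mean $\int f$, and each phase earns in expectation at least*
$$\langle f,\lambda_{\sigma_0}\rangle-C\|f\|_\infty M(\lambda_{\sigma_0})/b.$$

*Proof.* Given $\mathcal F_{\sigma_1}$, the arrivals in $(\sigma_1,\sigma_1+d]$ have the law of those in $(H-d,H]$, up to translation. The window followed by these arrivals is thus distributed as the first $b+d$ time units of the instance remaining at $\sigma_0$. Apply Lemmas 3.3 and 3.2 to that instance. ∎

### 3.3 The geometric algorithm

For $s\ge2$, let $q_s(t)=k/s$ when $(1-1/s)^k<1-t\le(1-1/s)^{k-1}$. Let $\alpha(s)$ be the constant for which $(q_s,f\equiv\alpha(s))$ satisfies $\int f/S_f=1$. Since $\int q_s=1$, this constant exists and lies in $[1/2,1)$.

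The *geometric algorithm* observes two full phases. In each later phase $j$, starting at time $s_j$, it runs the schedule $(q_{s_j},\alpha(s_j))$. It is ordinal and anytime.

**Lemma 3.5 (Loss of the geometric algorithm).** *Its loss is at most $(\gamma+o(1))\ln T$.*

*Proof.* For an integer $Y\ge0$ we have $\int\min\{Y/s,q_s\}=1-(1-1/s)^Y$. For $Y=Y_s(x)$, the expectation of this quantity is $1-(1-1/H)^{H\lambda(x)}\ge1-e^{-\lambda(x)}$. By Lemma 3.3, a phase starting at $s$ earns at least $\alpha(s)M$.

Write $y=1-t$. At $y=(1-1/s)^k$ we have $\int_0^tq_s=1-y(1+k/s)$, and the integral is linear between these points. Hence, uniformly in $y$,
$$\frac{S_f(t)}{\alpha(s)}=h(y)+\frac1{\alpha(s)}-\frac1\beta+\frac{y\ln y}{2s}+O(s^{-2}).$$
The reciprocal of the left side integrates to one, as does $1/h$. Expanding gives $(1/\alpha(s)-1/\beta)I_0=I_1/(2s)+O(s^{-2})$, that is,
$$\alpha(s)=\beta-\beta\gamma/s+O(s^{-2}).$$

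The increments of $s_j$ are bounded and have conditional means $\alpha(s_j)\ge1/2$. Thus $s_j/j\to\beta$ almost surely, and $\mathbb P(s_j<j/4)\le Ce^{-\kappa j}$ by Azuma's inequality. It follows that $\beta-\mathbb E\alpha(s_j)=(\gamma+o(1))/j$. The law of $s_j$ depends neither on $T$ nor on the instance. Sum over $j$ and apply Lemma 3.1. ∎

## 4 Our Algorithm

*Issues with basic algorithms.* Ranks locate a quantile with squared error of order $1/j$, which is the source of the logarithm. A DM who knew that the values followed $c\,r_*$ could do better. This distribution has positive density at its upper endpoint, so items at depth $u\approx\eta$ determine $c$ with relative squared error of order $\eta/j$. These errors are summable if $\eta$ is small enough. The difficulty is that the values need not follow $c\,r_*$, and small departures from it change the reward to first order.

*Main idea.* We use the thresholds $cR(t)$ anyway. Up to summable errors, we show that the reward of such a phase is at least $\beta M+\langle z,\lambda\rangle$ plus a nonnegative surplus, for an observable function $z$ with $\int zp=0$. The condition $\int zp=0$ is exactly what allows a later rank-based rule to cancel $z$ at quadratic cost. The surplus pays for that cost.

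### 4.1 Definition of the algorithm

Fix a smooth nondecreasing function $K$ with $K=0$ on $[0,1]$ and $K=1$ on $[2,\infty)$. For $\eta\in(0,1]$, set
$$Z_\eta=\int K'(w)r_*(\eta w)\,dw\in[r_*(2),R(0)],\qquad \psi_\eta=-\frac{K''(q_*/\eta)\,q_*'}{\eta^2Z_\eta}.$$
Integration by parts gives
$$\langle\psi_\eta,\lambda\rangle=\frac1{Z_\eta}\int_0^\infty K(\lambda(x)/\eta)\,dx,\qquad \int\psi_\eta p=1,\qquad\|\psi_\eta\|_\infty\le C\eta^{-2}.\tag{1}$$

**Lemma 4.1 (Feasible corrections).** *There are absolute constants $\zeta,C_0>0$ such that, if $\|z\|_\infty\le\zeta$ and $\int zp=0$, then $q_*$ and $f_z:=S_*+z-C_0\|z\|_2^2\psi_1$ form a schedule.*

*Proof.* Let $f=S_*+g$ with $\|g\|_\infty$ small, and let $G(t)=\int_0^tgq_*$. Then $S_f=S_*-G$ and $\|G\|_\infty\le C\|g\|_2$. Both $f$ and $S_f$ are positive, and
$$\int\frac f{S_f}=1+\int\frac{g+G}{S_*}+\int\frac{(g+G)G}{S_*S_f}\le1+\int gp+C_1\|g\|_2^2,$$
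where $C_1$ is absolute. Take $C_0=4C_1$ and $g=f_z-S_*$. Then $\int gp=-C_0\|z\|_2^2$, and $\|g\|_2\le2\|z\|_2$ if $\zeta$ is small. ∎

Let $a=e^{-10}/4$, and let $\delta\le1/4$ be a small absolute constant fixed at the end. The constants $C,\kappa$ below do not depend on $\delta$. We may assume that $T$ is large, since always $L_T\le T$. Put
$$T_1=\lfloor\delta T\rfloor,\quad T_2=\lfloor T/2\rfloor,\quad T_3=T-T_1-T_2,\quad \eta_j=\tfrac1{10}\max\{1/j,\ j/T\}^{1/20}.$$
Define $\Pi_jg=g-(\int gp)\psi_{\eta_j}$. By (1), $\int(\Pi_jg)p=0$, and $\Pi_j$ has norm at most $C\eta_j^{-2}$ on both $L^2$ and $L^\infty$.

Phase $j$ starts at time $s_j$ and has duration $\tau_j$. The algorithm has three stages.

- **Stage 1 ($T_1$ phases).** If $s_j<aj$, the phase is *idle*: observe a full unit of time and put $z_j=0$. Otherwise let $b=aj$, and call the items that arrived in $[0,b]$ the *sample*. Let $\hat\lambda(x)$ be the number of sample values above $x$, divided by $b$, and let $c_j=\langle\psi_{\eta_j},\hat\lambda\rangle$. At elapsed time $t$, accept an item if
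  1. its value exceeds $c_jR(t)$, and
  2. fewer than $2b(q_*(t)+1)$ sample items are better than it.

  Then record $z_j=\Pi_j(\mathbf 1[\tau_j>\cdot\,]-S_*)$. Let $\sigma=s_{T_1+1}$.
- **Stage 2 ($T_2$ phases).** Run $(q_*,S_*)$ as in Lemma 3.4, with window $(0,aT_1]$.
- **Stage 3 ($T_3$ phases).** Let $z=-T_3^{-1}\sum_{j\le T_1}z_j$. Run $(q_*,f_z)$ as in Lemma 3.4, with window $(\sigma,\sigma+T/4]$. If this window is not complete when Stage 2 ends, accept nothing.

Stage 2 provides Stage 3 with observations made after $z$ is fixed.

By induction, $s_{j+1}\ge aj$ in Stage 1, so the window of Stage 2 is available. Moreover,
$$\sum_{j\le T_1}\eta_j^{-2}\le C\delta^{9/10}T,\qquad\sum_{j\le T_1}\eta_j^{-4}\le C\delta^{4/5}T,\qquad\sum_{j\le T_1}\frac{\eta_j}j\le C.\tag{2}$$
The first bound gives $\|z\|_\infty\le\zeta$ for small $\delta$, so Stage 3 is well defined.

*Overview of the proof.* Lemma 4.2 is a deterministic statement about the thresholds of Stage 1 on an arbitrary instance. Lemmas 4.3 and 4.4 add the sampling error. Lemma 4.5 shows that the remaining instance changes too slowly to affect the correction. We then add up the three stages.

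### 4.2 Analysis of the algorithm

**Lemma 4.2 (Thresholds on an arbitrary instance).** *Let $\lambda$ be a tail, let $c\ge0$, and let $\Gamma$ be a measurable function with $q_*+1\le\Gamma\le4(q_*+1)$. Put*
$$\theta=cR,\qquad q=\min\{\lambda(\theta),\Gamma\},\qquad S(t)=e^{-\int_0^tq},\qquad W=\int_0^1S\,\Phi(q).$$
*There is a number $B\ge0$ such that:*

- *(a)* $W\ge\langle S,\lambda\rangle-c\int(S-S_*)p+e^{-10}B$;
- *(b)* $c\|S-S_*\|_2^2\le CB$;
- *(c)* $c\le C(B+M(\lambda))$;
- *(d)* $r(\eta/2)-r(3\eta)\le C(B/\eta^2+\eta c)$ *for all* $0<\eta\le1/10$.

*Proof.* We have $r(u)>\theta$ exactly when $u<\lambda(\theta)$. Hence $q(t)$ maximizes $w\mapsto\Phi(w)-\theta(t)w$ on $[0,\Gamma(t)]$. Define
$$D(t)=\int_{q_*(t)}^{q(t)}(r(u)-\theta(t))\,du=\max_{0\le w\le\Gamma(t)}\int_{q_*(t)}^w(r(u)-\theta(t))\,du\ge0,$$
and let $B=\int_0^1D$.

(a) Since $\theta(1)=0$, integration by parts gives $\int S(\theta q-\theta')=\theta(0)=c\int S_*p$. Also $\theta q_*-\theta'=cp$. Substituting $\Phi(q)=D+\Phi(q_*)+\theta(q-q_*)$ yields the identity
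$$W=\int SD+\langle S,\lambda\rangle-c\int(S-S_*)p.$$
Finally, $\int q<10$, so $S\ge e^{-10}$.

(b) Let $\ell(u)$ be the measure of the set of times $t$ at which $u$ lies between $q(t)$ and $q_*(t)$. Between these endpoints, $r(u)-\theta(t)$ has the sign of $q(t)-q_*(t)$. So $B$ is the integral of $|r(u)-\theta(t)|$ over all such pairs $(t,u)$. As $\theta'\le-c$, we get $B\ge(c/4)\int\ell(u)^2du$. On the other hand,
$$|S(t)-S_*(t)|\le\int_0^t|q-q_*|\le\int_0^{4(q_*(t)+1)}\ell(u)\,du\le2\sqrt{q_*(t)+1}\,\|\ell\|_2.$$
Square and integrate over $t$.

(c) The choice $w=0$ gives $B\ge c\int Rq_*-\langle1,\lambda\rangle\ge\kappa c-CM(\lambda)$.

(d) When $q_*(t)\le\eta/4$, the choice $w=\eta/2$ gives $D(t)\ge(\eta/4)(r(\eta/2)-\theta(0))^+$. When $4\eta\le q_*(t)\le5\eta$, we have $\theta(t)\ge\theta(0)-C\eta c$, and the choice $w=3\eta$ gives $D(t)\ge\eta(\theta(0)-C\eta c-r(3\eta))^+$. Each of these two sets of times has measure at least $\kappa\eta$. Add the two contributions. ∎

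We now fix a continuous instance with tail $\lambda$, and write $\lambda^j=\lambda_{s_j}$. For phase $j\le T_1$ and $k\ge1$, put $u_k=k/H$. Let $\hat u_k$ be the number of the $k$ best items that arrive in $[0,aj]$, divided by $aj$. Let $u_k^j$ be the number of them remaining at time $s_j$, divided by $H-s_j$. Define
$$\varepsilon_j=\sup_{k\ge1}\frac{|\hat u_k-u_k|+|u^j_k-u_k|}{\eta_j+u_k}.$$
A phase that is not idle is *good* if $\eta_jaj\ge1$ and $\varepsilon_j\le\kappa_1\eta_j^2$, and *bad* otherwise. Here $\kappa_1\le1$ is an absolute constant chosen in Lemma 4.4. The type of phase $j$ is $\mathcal F_{s_j}$-measurable, although the DM need not know it.

**Lemma 4.3 (Sampling error).** *We have $\mathbb E(\varepsilon_j^2\mathbf 1_{\rm good})\le C/(\eta_jj)$ and $\mathbb P(j\text{ is bad})\le C\eta_j^{-10}j^{-2}$.*

*Proof.* Write $\eta=\eta_j$ and $b=aj$. Both claims are trivial if $\eta b<1$, so assume $\eta b\ge1$.

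The process $k\mapsto b(\hat u_k-u_k)$ is a sum of independent centered Bernoulli variables. By Doob's inequality, its maximal absolute value over $u_k\le2^i\eta$ has $L^4$ norm at most $C\sqrt{2^i\eta b}$. Summing over dyadic blocks, $\sup_k|\hat u_k-u_k|/(\eta+u_k)$ has $L^4$ norm at most $C/\sqrt{\eta b}$.

For the remaining items, replace $s_j$ by a running time $s$. Each normalized count is a martingale in $s$, so the corresponding supremum is a submartingale. Its $L^4$ norm at $s_j\le H/2$ is at most its norm at $H/2$. There the previous bound applies to the window $(H/2,H]$.

Hence $\mathbb E\varepsilon_j^4\le C/(\eta j)^2$. The claims follow from the Cauchy–Schwarz and Markov inequalities. ∎

Let $W_j$ be the expected reward of phase $j$ given $\mathcal F_{s_j}$, and let $\bar z_j=\mathbb E(z_j\mid\mathcal F_{s_j})$. Put $m=|\{x:\lambda(x)>1/2\}|$, so that $m\le CM$.

**Lemma 4.4 (Phases of Stage 1).** *There are nonnegative random variables $B_j$ and $\mathcal E_j$, with $\mathbb E\sum_{j\le T_1}\mathcal E_j\le C$, such that*
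$$W_j\ge\beta M(\lambda^j)+\langle\bar z_j,\lambda^j\rangle+\kappa B_j-CM\mathcal E_j,\tag{3}$$
$$m\,\eta_j^4\|\bar z_j\|_2^2\le CB_j+CM\mathcal E_j.\tag{4}$$

*Proof.* Set
$$\mathcal E_j=\varepsilon_j^2\eta_j^2\mathbf 1_{\rm good}+\eta_j^{-2}/T+\eta_j^{-2}\mathbf 1_{\rm bad}+\mathbf 1_{\rm idle}.$$
For idle and bad phases take $B_j=0$. Then (3) and (4) follow from Lemma 3.2, from $W_j\ge0$, and from $\|z_j\|_\infty\le C\eta_j^{-2}$, with $z_j=0$ in the idle case.

Consider a good phase, and drop the index from $\eta,\varepsilon,c$. As $\varepsilon\le1/100$,
$$|\hat u_k-u_k^j|\le2\varepsilon(\eta+u_k^j)\quad\text{for all }k.\tag{5}$$

1. *The phase follows Lemma 4.2.* Let $k(t)$ be the index of the $\lceil2b(q_*(t)+1)\rceil$-th best sample item, and let $\Gamma(t)=u^j_{k(t)}$. By (5), $q_*+1\le\Gamma\le4(q_*+1)$. Apply Lemma 4.2 to $\lambda^j,c,\Gamma$, and put $B_j=B$. The items acceptable at elapsed time $t$ are exactly the best $(H-s_j)q(t)$ remaining ones.

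   Let $w_i(t)\le1$ be the amount of time in $[0,t]$ during which item $i$ is acceptable. The conditional probability that $\tau_j>t$ is
   $$\tilde S(t)=\prod_i\Big(1-\frac{w_i(t)}{H-s_j}\Big),\qquad\text{where}\quad\sum_i\frac{w_i(t)}{H-s_j}=\int_0^tq<10.$$
   So $(1-C/T)S\le\tilde S\le S$. Given that item $i$ arrives at $t$, the phase is still running with probability at least $\tilde S(t)$. Hence $W_j\ge\int\tilde S\,\Phi(q)\ge W-CM/T$, where we used $W\le10\,\Phi(1)\le CM$. Also $\bar z_j=\Pi_j(\tilde S-S_*)$, which is within $C\eta^{-2}/T$ of $\Pi_j(S-S_*)$ in the supremum norm.

2. *The error in the scale.* By (5), $K(\hat\lambda/\eta)$ and $K(\lambda^j/\eta)$ agree unless $\eta/2<\lambda^j\le3\eta$, and on that set they differ by at most $C\varepsilon$. By (1) and Lemma 4.2(d),
   $$|c-\langle\psi_\eta,\lambda^j\rangle|\le C\varepsilon(B/\eta^2+\eta c).$$
   Let $X=\int(S-S_*)p$, so that $|X|\le C\|S-S_*\|_2\le C$. Parts (b) and (c) of Lemma 4.2 give $c|X|\le C\sqrt{cB}\le C(B+\sqrt{MB})$. Therefore, for $\kappa_1$ small,
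   $$|c-\langle\psi_\eta,\lambda^j\rangle|\,|X|\le C\kappa_1B+C\varepsilon\eta\sqrt{MB}\le\tfrac12e^{-10}B+C\varepsilon^2\eta^2M.$$

3. *The two inequalities.* By the definition of $\Pi_j$,
   $$\langle S,\lambda^j\rangle-\langle\psi_\eta,\lambda^j\rangle X=\beta M(\lambda^j)+\langle\Pi_j(S-S_*),\lambda^j\rangle.$$
   Together with Lemma 4.2(a) and Steps 1 and 2, this proves (3). For $x<m$ we have $\lambda(x)>1/2$, and hence $\hat\lambda(x)\ge2\eta$. So $c\ge m/R(0)$ by (1). Now Lemma 4.2(b) and Step 1 give (4).

It remains to bound $\mathbb E\sum\mathcal E_j$. The first three terms are handled by Lemma 4.3, by (2), and by $\sum_j\eta_j^{-12}j^{-2}\le C\sum_jj^{-7/5}$.

Let $N_{\rm idle}$ and $N_{\rm bad}$ count the idle and bad phases. If $j$ is the last idle phase, then
$$aj>s_j\ge N_{\rm idle}-1+\sum_{i<j\text{ good}}\mathbf 1[\tau_i=1],\qquad j\le N_{\rm idle}+N_{\rm bad}+\#\{i<j\text{ good}\}.$$
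Consequently,
$$(1-a)N_{\rm idle}\le1+aN_{\rm bad}+\max_j\sum_{i<j\text{ good}}(a-\mathbf 1[\tau_i=1]).$$
By Step 1, a good phase has $\tau_i=1$ with conditional probability at least $2a$. The terms of the last sum thus lie in $[-1,1]$ and have conditional mean at most $-a$. The exponential of $a$ times this sum is a supermartingale, so the maximum has expectation at most $1/a$. Hence $\mathbb EN_{\rm idle}\le C$. ∎

**Lemma 4.5 (Change of the remaining instance).** *For $j\le T_1+1$, we have $\mathbb EM(\lambda^j)\ge M-CM/T$. For $j\le T_1$, we have $|\mathbb E\langle z_j,\lambda^j-\lambda_\sigma\rangle|\le C\eta_j^{-2}M/T$, where $\langle f,\lambda'-\lambda''\rangle$ abbreviates $\langle f,\lambda'\rangle-\langle f,\lambda''\rangle$.*

*Proof.* Let $\sigma'\le\sigma''\le H/2$ be stopping times. Given $\mathcal F_{\sigma'}$, the variable $\lambda_{\sigma''}(x)$ has mean $\lambda_{\sigma'}(x)$. Its variance is at most that of $\lambda_{H/2}(x)$, which is at most $2\lambda_{\sigma'}(x)/H$. By Lemma 3.2, for $f$ determined at time $\sigma'$,
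$$|\mathbb E(\langle f,\lambda_{\sigma''}-\lambda_{\sigma'}\rangle\mid\mathcal F_{\sigma'})|\le C\|f\|_\infty M/T.\tag{6}$$
The choice $f=S_*$ proves the first claim. The choice $f=z_j$, $\sigma'=s_{j+1}$ bounds $|\mathbb E\langle z_j,\lambda^{j+1}-\lambda_\sigma\rangle|$ as required.

The step from $\lambda^j$ to $\lambda^{j+1}$ needs a separate argument, since $z_j$ depends on phase $j$. Put $\Delta=e^{-\lambda^j}-e^{-\lambda^{j+1}}$. As $\lambda^{j+1}\le(1+C/T)\lambda^j$, we have $\int\Delta^+\le CM/T$. By (6), $\mathbb E\int\Delta\ge-CM/T$. Hence $\mathbb E\int|\Delta|\le CM/T$. Lemma 3.2 gives $|\langle z_j,\lambda^j-\lambda^{j+1}\rangle|\le C\|z_j\|_\infty\int|\Delta|$, which finishes the proof. ∎

*Proof of Theorem 2.1, first part.* Put $\mathcal B=\mathbb E\sum_{j\le T_1}B_j$. By Lemmas 4.4 and 4.5 and by (2), Stage 1 earns at least
$$\beta T_1M+\mathbb E\Big\langle\sum_jz_j,\lambda_\sigma\Big\rangle+\kappa\mathcal B-CM.\tag{7}$$
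By Lemma 3.4, Stage 2 earns at least
$$\beta T_2M-CM/\delta.\tag{8}$$

The durations in Stage 2 are i.i.d. with mean $\beta$, so their sum is below $T/4$ with probability at most $e^{-\kappa T}$. For the analysis, let the algorithm wait in that event until the window of Stage 3 is complete. Stage 3 still starts by time $T_1+T_2$. The expected reward changes by at most $Tv_1e^{-\kappa T}\le CM$, since $v_1\le2HM$.

By (1) and $\lambda_\sigma\le2\lambda$, we have $\langle\psi_1,\lambda_\sigma\rangle\le Cm$. Lemmas 3.4 and 4.5 now show that Stage 3 earns at least
$$\beta T_3M-\mathbb E\Big\langle\sum_jz_j,\lambda_\sigma\Big\rangle-\frac{Cm}T\,\mathbb E\Big\|\sum_jz_j\Big\|_2^2-CM.\tag{9}$$

The linear terms in (7) and (9) cancel. For the quadratic term, split $z_j=(z_j-\bar z_j)+\bar z_j$. The first parts are orthogonal martingale differences, and we apply the Cauchy–Schwarz inequality to the second parts. By (2) and (4),
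$$\frac mT\,\mathbb E\Big\|\sum_jz_j\Big\|_2^2\le\frac CT\Big(\sum_j\eta_j^{-4}\Big)\Big(m+\mathbb E\sum_jm\,\eta_j^4\|\bar z_j\|_2^2\Big)\le C\delta^{4/5}(M+\mathcal B).$$
Fix $\delta$ so small that the term $\kappa\mathcal B$ in (7) covers the resulting multiple of $\mathcal B$ in (9). The sum of (7), (8) and (9) is then at least $(\beta T-C/\delta)M$. Lemma 3.1 concludes the proof. ∎

## 5 Upper Bounds

*Overview of the proof.* On the Hill–Kertz instance, the loss controls the total cost of deviating from the optimal thresholds. Ordinal algorithms must deviate because ranks are noisy. Cardinal algorithms must deviate because an unseen giant value forces them to observe a fraction $\beta$ of the items on average, for every distribution.

Let the values be independent copies of
$$X=r_*(U)+n\mathbf 1[U\le1/n],\qquad U\text{ uniform on }(0,n).$$
The expected maximum of a phase tends to $M_*=1+\int_0^\infty r_*(u)e^{-u}du=R(0)/\beta=I_0/\beta^2$.

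Put $R_i=R(i/n)$. A one-phase rule $\pi$ makes a *mistake* at item $i$ if it accepts when $X_i\le R_i$ or rejects when $X_i>R_i$. Let $\rho(\pi)$ be the expected sum of $|X_i-R_i|$ over its mistakes.

Let $\tau$ be the fraction of the phase that $\pi$ observes. Let $\tau^*$ be the corresponding fraction for the rule that makes no mistakes, on the same items. As $n\to\infty$, we have $\mathbb P(\tau^*>t)\to S_*(t)$ for $t<1$, and $\mathbb E\tau^*\to\beta$.

**Lemma 5.1 (Cost of mistakes).** *For large $n$, every rule $\pi$ earns at most $R(0)-\rho(\pi)+C/n$ and satisfies $\mathbb E|\tau-\tau^*|\le C\sqrt{\rho(\pi)}$.*

*Proof.* By telescoping, and since $R_n=0$, the expected reward is
$$R(0)+\mathbb E\sum_{i\le n\tau}\big[(X_i-R_i)^++R_i-R_{i-1}\big]-\rho(\pi).$$
Item $i$ is independent of the event $i\le n\tau$. Also, $n\,\mathbb E(X_i-R_i)^+\le(p-q_*R)(i/n)=-R'(i/n)$. As $R'$ is bounded and monotone, the expected sum is at most $C/n$.

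If the first mistake is at item $i$, then $|\tau-\tau^*|\le1-i/n\le R_i$. Fix $g\in(0,1/2]$. If $|X_i-R_i|>gR_i$, then $|\tau-\tau^*|\le|X_i-R_i|/g$. Since $(\ln r_*)'\le-\kappa$, the probability that some $i<n$ has $|X_i-R_i|\le gR_i$ is at most $Cg$. Thus $\mathbb E|\tau-\tau^*|\le\rho(\pi)/g+Cg$. Optimize over $g$. ∎

For an algorithm, let $\pi_j$ be its rule in phase $j$ given the past, and let $\rho_j=\mathbb E\rho(\pi_j)$. If $L>L_T$, then for large $n$ its guarantee holds on every list, and therefore on i.i.d. values. Lemma 5.1 gives
$$\sum_{j\le T}\rho_j\le LM_*+o(1)\qquad(n\to\infty).\tag{10}$$
In particular, $L_T\ge0$.

### 5.1 Ordinal algorithms

*Proof of Theorem 2.2.* Lemma 3.5 gives the algorithm. For the converse, suppose that along a sequence $T\to\infty$ there are ordinal algorithms with $L_T<\gamma'\ln T$, where $\gamma'<\gamma$. Choose $n=n(T)\ge T$ so large that $\sum_j\rho_j\le\gamma'M_*\ln T+1$. It suffices to show that every sequence $j=j(T)\in[\ln^2T,T]$ satisfies
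$$\liminf j\rho_j\ge\frac{I_1}{2\beta}=\gamma M_*.\tag{11}$$
Indeed, (11) then holds uniformly over this range, and summing over $j$ gives a contradiction. Passing to a subsequence, we may assume that $j\rho_j$ is bounded.

1. *Number of observations.* Lemma 5.1 gives $\mathbb P(\tau_j>t)\to S_*(t)$ for $t<1$. It also gives
   $$\frac1j\sum_{i<j}\mathbb E|\tau_i-\tau_i^*|\le C\sqrt{\ln T/j}\to0.$$
   The $\tau_i^*$ are i.i.d., so the number of items seen before phase $j$, divided by $jn$, tends to $\beta$ in probability.

2. *Cost of one decision.* The items shown form an i.i.d. sequence. Suppose that item $i$ of the phase is the $\ell$-th one shown. Its relative rank $k$ is uniform and independent of the earlier ranks. Given all these ranks, its value is distributed as the $k$-th largest of $\ell$ draws, denoted $X_{k:\ell}$. Any ordinal decision therefore costs at least $G(\ell,i)/\ell$ in expectation, where
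   $$G(\ell,i)=\sum_{k\le\ell}\min\{\mathbb E(X_{k:\ell}-R_i)^+,\ \mathbb E(R_i-X_{k:\ell})^+\}.$$

3. *Asymptotics of $G$.* Let $n\to\infty$, $s=\ell/n\to\infty$ and $i/n\to t\in(0,1)$. Write $q=q_*(i/n)$ and $k=sq+w\sqrt{sq}$. By the central limit theorem for uniform order statistics, $\sqrt{s/q}\,(R_i-X_{k:\ell})$ converges in law to $|r_*'(q_*(t))|(w+Z)$, where $Z$ is standard normal. Fatou's lemma yields
   $$\liminf G(\ell,i)\ge q_*|r_*'(q_*)|\int_{\mathbb R}\mathbb E(Z-|w|)^+dw=\tfrac12q_*|r_*'(q_*)|,$$
   with $q_*$ evaluated at $t$.

Differentiating $r_*(q_*)=R$ gives $S_*|r_*'(q_*)|=y/h(y)$. Combining the three steps with Fatou's lemma,
$$\liminf j\rho_j\ge\frac1{2\beta}\int_0^1S_*q_*|r_*'(q_*)|\,dt=\frac1{2\beta}\int_0^1\frac{-y\ln y}{h(y)^2}\,dy.$$
This is (11). ∎

### 5.2 Cardinal algorithms

**Lemma 5.2 (Forced mistakes).** *If an algorithm has $L_k<L$ for horizon $k$, then for all large $n$,*
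$$\kappa\sqrt k\le L+1+C\sum_{j\le k}\sqrt{\rho_j}.$$

*Proof.* Let $\xi=k^{-1/2}$. Define $\mathbb P_\xi$ by multiplying the density of $U$ by $1+\xi$ on $(1/n,1]$ and by $1-\xi/n$ on $(1,n)$. The likelihood ratio of one item has variance at most $\xi^2/n$. So the likelihood ratio of one phase has variance at most $2\xi^2$, and that of $k$ phases has second moment at most $e$.

First, we claim that
$$\sum_{j\le k}\mathbb E_\xi\tau_j\ge\beta k-L.\tag{12}$$
To see this, fix $n$ and add $\omega^{-2}$ to each value independently with probability $\omega$. As $\omega\to0$, the expected maximum of a phase is $n/\omega+O(1)$. The algorithm behaves as under $\mathbb P_\xi$ until it sees such a value, and two of them occur with probability $O(\omega^2)$. It therefore earns at most $(n/\omega)\sum_j\mathbb E_\xi\tau_j+O(1)$. Its guarantee implies (12).

Second, the rule without mistakes stops earlier under $\mathbb P_\xi$:
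$$\lim_n\mathbb E_\xi\tau^*=\int_0^1S_*(t)\exp\Big(-\xi\int_0^t\min\{q_*,1\}\Big)dt\le\beta-\kappa\xi.$$

Third, for a fixed rule $\pi$, the Cauchy–Schwarz inequality and Lemma 5.1 give
$$\mathbb E_\xi|\tau-\tau^*|\le2\,\mathbb E|\tau-\tau^*|+\xi^2\le C\sqrt{\rho(\pi)}+\xi^2.$$
Applying Cauchy–Schwarz to the past gives $\mathbb E_\xi\sqrt{\rho(\pi_j)}\le\sqrt{e\rho_j}$. For large $n$ we obtain
$$\mathbb E_\xi\tau_j\le\beta-\kappa\xi+\xi^2+C\sqrt{\rho_j}.$$
Sum over $j\le k$ and compare with (12). ∎

*Proof of Theorem 2.1, second part.* Let $L>L_T$. Lemma 5.2 with $k=T$, the Cauchy–Schwarz inequality and (10) give $\kappa\sqrt T\le L+1+C\sqrt{TL}$. For large $T$, this bounds $L$ below by a positive constant. ∎

*Proof of Theorem 2.3.* Put $L=1+\max_{k\le T}L_k$, and take $n$ large. For an anytime algorithm on i.i.d. values, $\rho_j$ does not depend on the horizon. Lemma 5.2 therefore gives
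$$\frac1k\sum_{j\le k}\sqrt{\rho_j}\ge\frac\kappa{\sqrt k}\qquad\text{whenever }CL^2\le k\le T.$$
By Hardy's inequality and (10),
$$\kappa\ln\frac T{CL^2}\le\sum_{k\le T}\Big(\frac1k\sum_{j\le k}\sqrt{\rho_j}\Big)^2\le4\sum_{j\le T}\rho_j\le CL.$$
Hence $L\ge\kappa\ln T$ for large $T$, and the theorem follows. ∎

**Concluding remarks.** The total price of learning in the Repeated Prophet Inequality is bounded when the DM sees values and knows the horizon, and logarithmic when either is withheld. Our results are asymptotic. They take $n\to\infty$ first, the constant in Theorem 2.1 is very large, and they do not narrow the two-phase gap of [CMS22]. Two questions remain: (a) whether the optimal cardinal loss converges as $T\to\infty$, and to what value; and (b) whether the bounded loss holds uniformly in $n$.
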